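# Sensitivity to Serial Dependency of Input Processes: Unbounded Costs and Unbounded Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case expected cost of a stochastic system whose i.i.d. input is replaced by a stationary Markov chain with the same marginal and with $\phi^2$-coefficient at most $\eta$. Lam obtained two terms of its expansion in $\sqrt\eta$ for a bounded cost, a fixed horizon $T$ and a nonzero first-order coefficient. We keep the last assumption and relax the other two. For a cost with a finite $p$-th moment, $p\ge T$, we obtain $\lfloor p\rfloor-1$ terms with error $o(\eta^{(p-1)/2})$. Neither the condition $p\ge T$ nor the error exponent can be improved in general. We then prove expansions of every order that are uniform over horizons, including the infinite one, on which the first-order coefficient stays away from zero. These require lognormal-type moment growth and geometric convergence of the costs, both under the i.i.d. benchmark only, and neither rate can be weakened in general. Applications include stopping times with exponential tails and a closed-form steady-state sensitivity for the $M/M/1$ queue.

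## 1 Introduction

Simulation models are often driven by i.i.d. inputs even when the real inputs are serially dependent. Lam [6] proposed to measure the resulting error without fitting a dependent model. One optimizes the performance measure over all stationary Markov inputs that have the benchmark marginal and a $\phi^2$-coefficient of at most $\eta$. His main theorem expands the optimal values to second order in $\sqrt\eta$, with coefficients that can be simulated under the benchmark.

That theorem assumes a bounded cost and a fixed horizon. The first assumption excludes mean waiting times, and also the hedging error used as an example in [6]. The second excludes steady-state and random-horizon performance measures, which are left there as future work. This paper gives conditions under which each assumption can be dropped, for costs with a nonzero first-order coefficient, and shows by examples that the conditions are sharp.

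The difficulty is that a small $\phi^2$-coefficient controls only pairs of inputs. A feasible chain can enter a set of tiny probability $\delta$ and stay there for $k$ steps with probability at least $\delta\eta^{(k-1)/2}$, whereas the benchmark probability is $\delta^k$. Hence the likelihood ratio of a path can have a huge second moment, however small $\eta$ is. We show that a general cost of $T$ inputs needs exactly $T$ moments for the worst case to be finite, and exactly $\max(T,4)$ moments for Lam's expansion to hold (Theorem 1 and Corollary 1). For geometrically converging costs over unbounded horizons, the corresponding threshold is the moment growth of a lognormal variable (Theorem 2 and Proposition 3).

Our approach is to solve the problem exactly for bounded costs, with explicit dependence on the horizon, and then to truncate. Two inequalities control the truncation error over all feasible chains at once. One bounds products of kernels along a path. The other shows that sufficiently rare events under the benchmark remain rare under every feasible chain.

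We end with related work. The fixed point equation that we use is from [5, 6]. For i.i.d. perturbations in a Kullback–Leibler ball, [5] allows costs with an additive envelope having exponential moments, and random horizons that are bounded or independent of the input. He and Lam [4] give a third-order expansion for smooth functionals over divergence balls around an empirical distribution, assuming a uniform Taylor expansion of the functional. Our objective need not have even a quadratic Taylor remainder (Section 4.3). Dupuis et al. [2] bound long-run sensitivities through the relative entropy rate, and the effect of dependence on single-server queues is studied by other methods in [7, 9]. Our rare-event inequality combines two known ideas. One is the Hölder, or Rényi, change of measure in [1], which [3] uses to compare Markov chains with product measures. The other is the analysis of a tilted transition operator, as in [8].

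## 2 Problem Framework

Under the benchmark $P_0$, the inputs $X_1,X_2,\dots$ are i.i.d. with law $\mu$ on a measurable space. A cost with horizon $T\ge2$ is a measurable function $h=h(X_1,\dots,X_T)$. The spaces $\mathcal L_p$, their norms $\|\cdot\|_p$ and the pairing $\langle\cdot,\cdot\rangle$ refer to products of $\mu$. We write $\varepsilon=\sqrt\eta$, and $K_t=K(X_{t-1},X_t)$ for a kernel $K(x,y)$.

Let $\mathcal M$ be the space of square-integrable kernels whose integral in each variable vanishes a.e., and let
$$\mathcal K(\varepsilon)=\{K\in\mathcal M:\ K\ge-1,\ \|K\|_2\le\varepsilon\}.$$
For $K\in\mathcal K(\varepsilon)$, let $P_K$ be the law under which $(X_1,\dots,X_T)$ has density $\prod_{t=2}^T(1+K_t)$ relative to $P_0$. These are exactly the stationary Markov laws with marginal $\mu$ whose consecutive pairs have $\phi^2$-coefficient at most $\eta$ [6, Proposition 3]. The worst-case values are
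$$V^+(h;\eta)=\sup_{K\in\mathcal K(\varepsilon)}E_Kh,\qquad V^-(h;\eta)=\inf_{K\in\mathcal K(\varepsilon)}E_Kh.$$

The orthogonal projection onto $\mathcal M$ is $\Pi H=H-E_0[H|x]-E_0[H|y]+E_0H$. For a cost $f$, let $\Pi_tf$ be the image under $\Pi$ of the kernel $E_0[f\mid X_{t-1}=x,X_t=y]$. Then $\|\Pi_tf\|_q\le4\|f\|_q$ for $1\le q\le\infty$, and $\langle\Pi_tf,D\rangle=E_0[fD_t]$ for $f\in\mathcal L_2$ and $D\in\mathcal M$. Put
$$R=R(h)=\sum_{t=2}^T\Pi_th,\qquad \sigma=\sigma(h)=\|R\|_2\le T\|h\|_2 .$$
Theorem 1 of [6] states that if $h$ is bounded and $\sigma>0$, then
$$V^\pm(h;\eta)=E_0h\pm\sigma\sqrt\eta+\frac{\eta}{\sigma^2}\sum_{2\le i<t\le T}E_0[hR_iR_t]+O(\eta^{3/2}).\tag{1}$$

We shall often use the following bound, valid for any kernel $D$ and any $S\subset\{2,\dots,T\}$:
$$E_0\prod_{t\in S}|D_t|\le\|D\|_2^{|S|}.\tag{2}$$
It follows from the Cauchy–Schwarz inequality, because the factors with even $t$ are independent, as are those with odd $t$. The letter $C$ denotes constants that may change from line to line.

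## 3 A Warm-Up: The Bounded Case

The gradient of $K\mapsto E_Kh$ on $\mathcal M$ is
$$G_h(K)=\sum_{t=2}^T\Pi_t\Big(h\prod_{i\ne t}(1+K_i)\Big),$$
and the optimality equation of [6] reads $K=zG_h(K)$. We solve it as a power series $\sum_jz^jQ_j$. Writing $[z^j]$ for the coefficient of $z^j$, define
$$Q_1=R,\qquad Q_{j+1}=[z^j]\,G_h\Big(\sum_{i\le j}z^iQ_i\Big),\qquad a_n(h)=\sum_{i+j=n}\langle Q_i,Q_j\rangle\quad(n\ge2).$$
Thus $a_2=\sigma^2$. When $a_2>0$, put $\omega(z)=(a_2+a_3z+a_4z^2+\cdots)^{1/2}$ and
$$\xi_1=\sqrt{a_2},\qquad \xi_j=\frac1{j(j-1)}[z^{j-2}]\,\omega'(z)\,\omega(z)^{1-j}\quad(j\ge2).\tag{3}$$
The number $\xi_j$ depends only on $a_2,\dots,a_{j+1}$. For example,
$$\xi_2=\frac{a_3}{4\sigma^2},\qquad \xi_3=\frac{a_4}{6\sigma^3}-\frac{a_3^2}{8\sigma^5}.$$
Since $a_3=4\sum_{i<t}E_0[hR_iR_t]$, the first two coefficients are those in (1). Also $a_n(-h)=(-1)^na_n(h)$, so $\xi_j(-h)=(-1)^{j-1}\xi_j(h)$. As $V^-(h;\eta)=-V^+(-h;\eta)$, it suffices to prove our expansions for $V^+$.

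Set $c_T=1/(4eT^2)$. The next lemma, proved in Appendix B, shows in particular that $\xi_j$ is defined when $h\in\mathcal L_{j+1}$ and $\sigma>0$.

**Lemma 1.**

(i) There are numbers $q_j\ge0$, depending only on $T$, with $\sum_jq_jc_T^j\le1/T$ and $\|Q_j\|_\infty\le q_j\|h\|_\infty^j$.

(ii) We have $a_n(h)=a_n(h,\dots,h)$ for an $n$-linear form satisfying
$$|a_n(f_1,\dots,f_n)|\le c_T^{-n}\prod_i\|f_i\|_{p_i}\qquad\text{whenever }\sum_i1/p_i\le1.$$

(iii) If $T\ge3$ and $h$ does not depend on $X_1$, or does not depend on $X_T$, then $R$ and $a_n$ are unchanged when $h$ is regarded as a cost with horizon $T-1$.

**Proposition 1.** Let $g$ be a bounded cost with horizon $T$, and let $|z|\,\|g\|_\infty\le c_T/2$. Then $K^z=\sum_jz^jQ_j(g)$ belongs to $\mathcal M$, has $\|K^z\|_\infty\le1/T$, and satisfies
$$\|K^z\|_2^2=\Phi_g(z):=\sum_{n\ge2}a_n(g)z^n,\qquad E_{K^z}g-E_0g=\Psi_g(z):=\sum_{n\ge2}\frac{n\,a_n(g)}{2(n-1)}z^{n-1}.\tag{4}$$
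Moreover, for every $K\in\mathcal K(\|K^z\|_2)$,
$$z\,(E_Kg-E_{K^z}g)\le-\tfrac14\|K-K^z\|_2^2.\tag{5}$$

*Proof.* Lemma 1(i) gives convergence in $\mathcal L_\infty$, the bound $1/T$ and the first identity in (4). Since $G_g$ is a continuous polynomial map on $\mathcal L_\infty$, comparing coefficients gives $K^z=zG_g(K^z)$. Hence
$$\frac d{dz}E_{K^z}g=\langle G_g(K^z),\partial_zK^z\rangle=\frac{\Phi_g'(z)}{2z},$$
and integration gives the second identity.

Let $D=K-K^z$ and $s=\|D\|_2\le2/T$. From $\|K\|_2\le\|K^z\|_2$ we get $z\langle G_g(K^z),D\rangle=\langle K^z,D\rangle\le-s^2/2$. Expanding $\prod_t(1+K^z_t+D_t)$ and using (2),
$$\big|E_Kg-E_{K^z}g-\langle G_g(K^z),D\rangle\big|\le e\|g\|_\infty\sum_{k\ge2}\frac{(Ts)^k}{k!}\le2eT^2\|g\|_\infty s^2.$$
After multiplication by $|z|$ this is at most $s^2/4$, which proves (5). ∎

Thus $K^z$ is the global maximizer when $z>0$ and the global minimizer when $z<0$.

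To eliminate $z$, let $\Phi,\Psi$ be any convergent series of the form (4) with $a_2>0$. The equation $\varepsilon=z\omega(z)$ has an analytic solution $z(\varepsilon)$ near $0$, and $\Phi(z(\varepsilon))=\varepsilon^2$. Since $\Psi'=\Phi'/(2z)$, the derivative of $\Psi(z(\varepsilon))$ is $\varepsilon/z(\varepsilon)=\omega(z(\varepsilon))$. The Lagrange inversion formula gives $[\varepsilon^n]\,\omega(z(\varepsilon))=n^{-1}[z^{n-1}]\,\omega'\omega^{-n}$ for $n\ge1$. Therefore
$$\Psi(z(\varepsilon))=\sum_{j\ge1}\xi_j\varepsilon^j.\tag{6}$$
For bounded $h$ with $\sigma>0$ and small $\eta$, it follows that $V^\pm(h;\eta)$ equals the convergent series $E_0h+\sum_j\xi_j(\pm\sqrt\eta)^j$.

We will apply Proposition 1 to truncated costs that vary with $\varepsilon$. The following form, proved in Appendix A, has constants that depend on neither the cost nor its horizon.

**Lemma 2.** Fix $m\ge1$ and a compact set $\mathcal C\subset(0,\infty)\times\mathbb R^{m-1}$. There are $C,\varepsilon_0>0$ with the following property. Let $a=(a_2,\dots,a_{m+1})\in\mathcal C$, $0<\varepsilon\le\varepsilon_0$ and $z_*=2\varepsilon/\sqrt{a_2}$. Let $g$ be a cost with any horizon $T$ such that $z_*\|g\|_\infty\le c_T/2$ and
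$$\theta:=\sum_{n=2}^{m+1}|a_n(g)-a_n|z_*^n+\sum_{n\ge m+2}|a_n(g)|z_*^n\le\varepsilon^2.$$
Then $\|K^z\|_2=\varepsilon$ for some $z\in(0,z_*]$. With $\xi_j$ computed from $a$,
$$\Big|V^+(g;\varepsilon^2)-E_0g-\sum_{j=1}^m\xi_j\varepsilon^j\Big|\le C\big(\theta/\varepsilon+\varepsilon^{m+1}\big).$$

## 4 Sensitivity of Unbounded Costs

### 4.1 Main Results and Their Sharpness

Let $2\le d\le T$, and write $X_I=(X_i)_{i\in I}$. We call $h$ *$(d,p)$-dominated* if
$$|h|\le\sum_{I\subset\{1,\dots,T\},\ |I|=d}w_I(X_I)\qquad\text{for some nonnegative }w_I\in\mathcal L_p.$$
For $d=T$ this just means $h\in\mathcal L_p$. Smaller $d$ allows fewer moments when the cost has more structure.

**Theorem 1.** Let $2\le d\le T$ and $d\le p<\infty$. If $h$ is $(d,p)$-dominated and $\sigma>0$, then as $\eta\to0$,
$$V^\pm(h;\eta)=E_0h+\sum_{j=1}^{\lfloor p\rfloor-1}\xi_j\,(\pm\sqrt\eta)^j+o\big(\eta^{(p-1)/2}\big).$$
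In particular, this holds for every $h\in\mathcal L_p$ with $p\ge T$ and $\sigma>0$.

Both the condition $p\ge d$ and the error exponent are sharp.

**Proposition 2.** Let $\mu$ be uniform on $[-1,1]$.

(a) If $1\le p<d\le T$, there is a cost $h(X_1,\dots,X_d)\in\mathcal L_p$, bounded below, with $V^+(h;\eta)=\infty$ for all $\eta>0$. If $p\ge2$, it can be chosen with $\sigma>0$.

(b) If $2\le p<r$, the cost $h=\operatorname{sgn}(X_1X_2)|X_1|^{-1/r}$ is $(2,p)$-dominated, has $\sigma^2=r/(r-2)$, and satisfies
$$V^+(h;\eta)=\sigma\sqrt\eta-\frac{1+o(1)}{(r-1)(r-2)}\Big(\frac{\sqrt\eta}\sigma\Big)^{r-1}.$$

In (b), $r$ can be any non-integer just above $p$. So no polynomial in $\sqrt\eta$ achieves a larger error exponent throughout the class. This also determines the range of validity of (1).

**Corollary 1.** Let $p\ge2$ and $T\ge2$. Expansion (1) holds for all $\mu$ and all $h\in\mathcal L_p$ with $\sigma>0$ if and only if $p\ge\max(T,4)$.

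*Proof.* Sufficiency follows from Theorem 1. If $p<T$, use Proposition 2(a). If $p<4$, use Proposition 2(b) with $\max(p,3)<r<4$. ∎

### 4.2 Controlling Products of Kernels

The following inequality is where the positivity and marginal constraints enter.

**Lemma 3.** Let $D$ be a kernel with $s=\|D\|_2\le1$, such that the integral of $|D|$ in either variable is at most $2$ a.e. Let $S\subset\{2,\dots,T\}$ and $I\subset\{1,\dots,T\}$ satisfy $|S|\ge2$ and $2\le|I|=d\le p$. Then, for a constant $C$ depending only on $T$,
$$E_0\Big[|w(X_I)|\prod_{t\in S}|D_t|\Big]\le C\|w\|_p\,s^{2-2/p}.$$

*Proof.* Write $I=\{i_1<\dots<i_d\}$. Attach to each $t$ the kernel $|D|$ if $t\in S$, and the kernel $1$ otherwise. Let $N_j$ be the composition of the kernels attached to $i_j<t\le i_{j+1}$. Integrating out the coordinates outside $I$ gives
$$F:=E_0\Big[\prod_{t\in S}|D_t|\ \Big|\ X_I\Big]=u(X_{i_1})\,v(X_{i_d})\prod_{j=1}^{d-1}N_j(X_{i_j},X_{i_{j+1}}).$$
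Here $u\le2^{i_1-1}$ and $v\le2^{T-i_d}$, and the integral of $N_j$ in either variable is at most $2^{i_{j+1}-i_j}$. By (2), $E_0F\le s^2$.

We claim that $E_0[FN_j]\le2^Ts^2$. If $S$ does not meet $(i_j,i_{j+1}]$, then $N_j=1$ and the claim holds. Otherwise $\|N_j\|_2\le s$, because the $\mathcal L_2$-norm of kernels is submultiplicative under composition. Integrating from the two ends inwards then gives $E_0[FN_j]\le2^T\|N_j\|_2^2\le2^Ts^2$.

The arithmetic–geometric mean inequality gives $F^{1/(d-1)}\le2^T(d-1)^{-1}\sum_jN_j$. Hence $E_0F^{d/(d-1)}\le4^Ts^2$. The exponent $p'=p/(p-1)$ lies between $1$ and $d/(d-1)$, so $E_0F^{p'}\le(1+4^T)s^2$. Hölder's inequality completes the proof. ∎

To prove Theorem 1, we truncate $h$ at a level of order $1/\varepsilon$. By (5), moving a distance $s$ from the optimizer of the truncated problem loses at least a constant times $s^2/\varepsilon$. By Lemma 3, the nonlinear gain from the discarded tail is $o(1)\,s^{2-2/p}$. The gain exceeds the loss by at most $o(\varepsilon^{p-1})$, which is the error in the theorem. The full proof is in Appendix A.

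### 4.3 Some Extensions

**Vanishing first-order coefficient.** Suppose the assumptions of Theorem 1 hold, except that $\sigma=0$. Then
$$V^\pm(h;\eta)=E_0h+o(\eta^{1-1/p}).\tag{7}$$
For $T\ge3$ this exponent is sharp as well (Appendix B.2). In particular, the remainder $E_Kh-E_0h-\langle R,K\rangle$ need not be $O(\|K\|_2^2)$ when $h$ is unbounded.

**Auxiliary random sources.** As in [6], a cost that also depends on a source independent of the input can be replaced by its conditional expectation given the input. This does not increase any $\mathcal L_q$-norm.

## 5 General Time Horizons

Now let $h_T$, $T\ge2$, be a sequence of costs, where $h_T$ has horizon $T$. For $T\ge3$, let $\Delta_T$ be one of
$$h_T-h_{T-1}(X_1,\dots,X_{T-1})\qquad\text{or}\qquad h_T-h_{T-1}(X_2,\dots,X_T).$$
The first choice suits stopped costs. The second compares a system with a copy started one step later, and suits steady-state analysis. We assume that for some $\beta,\kappa,C_0>0$:

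**(A1)** $\|h_T\|_q\le e^{\beta q}$ for all $q\ge1$ and all $T$.

**(A2)** $\|\Delta_T\|_1\le C_0e^{-\kappa T}$ for all $T$.

Condition (A1) is the moment growth of a lognormal variable. Both conditions involve only the benchmark.

**Theorem 2.** Under (A1) and (A2), there is $\eta_0>0$ such that the following hold.

(i) Uniformly in $K\in\mathcal K(\sqrt{\eta_0})$ and $N\ge2$, we have $\sum_{T>N}E_K|\Delta_T|\le Ce^{-\sqrt N}$. Hence $E_Kh_\infty:=\lim_TE_Kh_T$ exists. We use it to define $V^\pm(h_\infty;\eta)$.

(ii) The kernels $R(h_T)$ converge in $\mathcal L_2$, and each $a_n(h_T)$ converges, at geometric rates. The limits define $\sigma(h_\infty)$ and, when this is positive, $\xi_j(h_\infty)$ through (3).

(iii) For every $m\ge1$ and $\sigma_*>0$, there is $C$ such that
$$\Big|V^\pm(h_T;\eta)-E_0h_T-\sum_{j=1}^m\xi_j(h_T)(\pm\sqrt\eta)^j\Big|\le C\eta^{(m+1)/2}$$
for all $\eta\le\eta_0$ and all $T\in\{2,3,\dots,\infty\}$ with $\sigma(h_T)\ge\sigma_*$.

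Neither rate in the assumptions can be weakened.

**Proposition 3.** Let $\mu$ be uniform on $[-1,1]$.

(a) For any positive function $\beta(q)\to\infty$, there are costs satisfying (A2), $\|h_T\|_q\le Ce^{q\beta(q)}$ and $\inf_T\sigma(h_T)>0$, such that $V^+(h_T;\eta)\to\infty$ as $T\to\infty$, for every $\eta>0$.

(b) For any positive sequence $\kappa_T\to0$, there are costs with $|h_T|\le2$, $\|\Delta_T\|_1\le2e^{-\kappa_TT}$ and $\sigma(h_T)\to1$, such that $\liminf_T\big(V^+(h_T;\eta)-E_0h_T\big)\ge1$ for every $\eta>0$.

The proof of Theorem 2 is in Appendix A. It rests on the following comparison of probabilities.

**Lemma 4.** Let $0<\varepsilon\le1/2$, $K\in\mathcal K(\varepsilon)$ and $\ell\ge2$. For every event $A$ determined by $X_1,\dots,X_T$,
$$P_K(A)\le\big(e^{4\varepsilon T}P_0(A)\big)^{1/(\ell+1)}+2T(2\varepsilon)^\ell .$$

*Proof.* Put $L=1+K$, $\gamma=1/\ell$ and $\lambda=1/(2\varepsilon)\ge1$. Define
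$$\chi=\min\{(1+K^+)^\gamma,\lambda\},\qquad W=L(\chi-1)\ge0.$$
Since $\chi-1\le\min(K^+,\lambda-1)$, we have $W\le\lambda K^+$, and so $\|W\|_2\le1/2$.

Let $\alpha(x)=\|K(x,\cdot)\|_2$. Jensen's inequality for the probability density $L(x,\cdot)$ gives
$$\int W(x,y)\mu(dy)\le\Big(\int L(1+K^+)\,\mu(dy)\Big)^\gamma-1\le(1+\alpha(x))^{2\gamma}-1\le2\gamma\alpha(x).$$
The same argument applies in the other variable. Viewing kernels as operators on $\mathcal L_2(\mu)$, we obtain $\|W1\|_2\le2\gamma\varepsilon$ and $\|W^*1\|_2\le2\gamma\varepsilon$.

Let $J$ be the projection onto the constants, and $J^\perp=\mathrm{Id}-J$. The operator with kernel $L\chi=L+W$ equals
$$\big[J+J^\perp(K+W)J^\perp\big]+WJ+JWJ^\perp.$$
The bracket is block diagonal, with norm at most $\max(1,\varepsilon+1/2)=1$. The whole operator thus has norm at most $1+4\gamma\varepsilon$. Therefore $E_0\prod_{t=2}^TL_t\chi_t\le e^{4\gamma\varepsilon T}$.

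On the event $\Gamma=\{\max_tL_t\le\lambda^\ell\}$ we have $L_t^\gamma\le\chi_t$. By Hölder's inequality,
$$P_K(A\cap\Gamma)\le P_0(A)^{\frac\gamma{1+\gamma}}\Big(E_0\Big[1_\Gamma\prod_tL_t^{1+\gamma}\Big]\Big)^{\frac1{1+\gamma}}\le\big(e^{4\varepsilon T}P_0(A)\big)^{1/(\ell+1)}.$$
Finally, $E_KL_t=1+\|K\|_2^2\le2$, so Markov's inequality gives $P_K(\Gamma^c)\le2T\lambda^{-\ell}$. ∎

We use Lemma 4 in the following form. Given $c,C_1,M>0$, there are $\varepsilon_1,C>0$ such that, for $\varepsilon\le\varepsilon_1$, $K\in\mathcal K(\varepsilon)$, $u\ge0$ and all $T$,
$$e^{4\varepsilon T}P_0(A)\le C_1e^{-cu}\quad\Longrightarrow\quad P_K(A)\le CTe^{-M\sqrt u}.\tag{8}$$
If $c\sqrt u/M<3$, this holds by enlarging $C$. Otherwise take $\ell+1=c\sqrt u/M$, so that $\ell\ge c\sqrt u/(2M)$, and choose $\varepsilon_1$ with $\log(1/(2\varepsilon_1))\ge2M^2/c$.

**Corollary 2.** Let $\tau$ be a stopping time of the input with $P_0(\tau>T)\le Ce^{-cT}$ for some $c>0$. Let $H$ be a function of $(X_1,\dots,X_\tau)$ with $\|H\|_q\le e^{\beta q}$ for all $q\ge1$. Then Theorem 2 applies to $h_T=H1\{\tau\le T\}$. For small $\eta$ and every feasible $K$, $\tau$ is finite $P_K$-a.s. and $E_Kh_\infty=E_KH$.

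*Proof.* Condition (A1) is immediate. Since $\Delta_T=H1\{\tau=T\}$, the Cauchy–Schwarz inequality gives (A2). By (8) with $u=T$, we have $P_K(\tau>T)\to0$ when $\varepsilon$ is small. Theorem 2(i) gives $E_K|H|<\infty$, and dominated convergence identifies the limit. ∎

## 6 Applications

### 6.1 Example 1: Queueing Model

Consider the waiting times $W_0=0$, $W_t=(W_{t-1}+Y_t)^+$ of a single-server queue. Here $Y_t$ is a service time minus an interarrival time. It is a fixed function of $X_t$ and possibly of the $t$-th term of an independent i.i.d. sequence.

Since $W_T\le\sum_{t\le T}Y_t^+$, the waiting time is $(2,p)$-dominated whenever $Y_1^+\in\mathcal L_p$. For any fixed $T$ with $\sigma>0$, four moments of the service time therefore suffice for (1).

For the steady state, assume that $E_0Y_1<0$ and that $Y_1^+$ has a finite exponential moment. Choose $\vartheta>0$ with $\zeta=E_0e^{\vartheta Y_1}<1$. Since
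$$W_T=\max_{0\le k\le T}\ \sum_{T-k<t\le T}Y_t,$$
we have $P_0(W_T>x)\le e^{-\vartheta x}/(1-\zeta)$. Starting the queue one step later changes $W_T$ only if $Y_1+\dots+Y_T>0$, which has probability at most $\zeta^T$.

Hence, for any measurable $f$ of polynomial growth, $h_T=E[f(W_T)\mid X_1,\dots,X_T]$ satisfies (A1) and, by the Cauchy–Schwarz inequality, (A2). Theorem 2 thus applies to steady-state moments and tail probabilities. In one case we can compute the first coefficient exactly (Appendix B.4).

**Corollary 3.** Consider the $M/M/1$ queue with service rate $1$ and arrival rate $\rho\in(0,1)$, with the interarrival times as the input. The worst-case steady-state mean waiting times are
$$\frac\rho{1-\rho}\left(1\pm\frac1{2-\rho}\sqrt{\frac{5-2\rho}{2+\rho}}\,\sqrt\eta\right)+O(\eta).$$

At $\rho=0.8$ the first-order coefficient is $3.67$. This is about twice the estimate $1.81$ reported for the 30th customer in the journal version of [6].

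### 6.2 Example 2: Delta Hedging

In the hedging example of [6], the inputs are finitely many log-returns, and the cost is the absolute error of a discrete Black–Scholes hedge of a call option. The deltas lie in $[0,1]$, so the cost is at most a constant times one plus the sum of the stock prices. These prices are lognormal, so the cost belongs to every $\mathcal L_p$ with $p<\infty$. Provided $\sigma>0$, Theorem 1 gives the expansion to every order without capping the cost.

## 7 Concluding Remarks

With a nonzero first-order coefficient, the worst-case expansion extends to unbounded costs and horizons under the conditions of Theorems 1 and 2. These conditions are sharp for the classes considered, although a particular system may need less. We have proved convergence of the full series only for bounded costs with a fixed horizon; the other expansions are asymptotic. Dependent benchmarks and dependence at lags greater than one are not treated here.

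## A Selected Proofs

*Proof of Lemma 2.* Let $\Phi,\Psi$ be the polynomials formed as in (4) from $a_2,\dots,a_{m+1}$. On $[0,z_*]$ we have $|\Phi_g-\Phi|\le\theta$ and $|\Psi_g-\Psi|\le\theta/z_*$.

If $\varepsilon_0$ is small, then $\Phi\ge0$ on this interval and $\Phi(z_*)\ge3\varepsilon^2$. Thus $\Phi_g(z_*)\ge2\varepsilon^2$, and $\Phi_g(z)=\varepsilon^2$ for some $z\in(0,z_*]$. By Proposition 1, $V^+(g;\varepsilon^2)-E_0g=\Psi_g(z)$.

Put $\varepsilon'=\Phi(z)^{1/2}=z\omega(z)$, so that $|\varepsilon'-\varepsilon|\le\theta/\varepsilon\le\varepsilon$. The function $\Psi(z)-\sum_{j\le m}\xi_j(z\omega(z))^j$ is jointly analytic in $(z,a)$ near $\{0\}\times\mathcal C$. By (6), it vanishes to order $m+1$ at $z=0$. Hence, uniformly on $\mathcal C$,
$$\Psi(z)=\sum_{j\le m}\xi_j(\varepsilon')^j+O(\varepsilon^{m+1}).$$
Replacing $\varepsilon'$ by $\varepsilon$, and $\Psi$ by $\Psi_g$, adds an error $O(\theta/\varepsilon)$. ∎

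*Proof of Theorem 1.* Lemma 3 with $D=K$ shows that $E_K|h|<\infty$ for all $K\in\mathcal K(1)$. Put
$$m=\lfloor p\rfloor-1,\qquad z_*=2\varepsilon/\sigma,\qquad b=c_T/(2z_*),\qquad g=h1\{|h|\le b\},\qquad f=h-g.$$
Then $b$ is a constant multiple of $1/\varepsilon$, and $\|f\|_p\to0$ as $\varepsilon\to0$.

*Step 1: the truncated problem.* For $2\le n\le m+1$, define $u$ by $1/u=1-(n-1)/p$. Then $1\le u\le p$. Since $|f|>b$ wherever $f\ne0$,
$$\|f\|_u\le b^{1-p/u}\|f\|_p^{p/u}=o(\varepsilon^{p-n}).$$
Replace the arguments of the multilinear form $a_n$ one at a time, and apply Lemma 1(ii) with exponents $u,p,\dots,p$. This gives $|a_n(g)-a_n(h)|z_*^n=o(\varepsilon^p)$.

For the remaining terms, Lemma 1(ii) gives
$$\sum_{n\ge m+2}|a_n(g)|z_*^n\le\sum_{n\ge m+2}E_0\Big(\frac{|g|}{2b}\Big)^n\le b^{-p}E_0\Big[|g|^p\Big(\frac{|g|}b\Big)^{m+2-p}\Big]=o(\varepsilon^p).$$
The last step uses dominated convergence and $m+2>p$. Thus Lemma 2 applies with $\theta=o(\varepsilon^p)$. Since $m+1>p-1$, it yields
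$$V^+(g;\eta)=E_0g+\sum_{j\le m}\xi_j(h)\varepsilon^j+o(\varepsilon^{p-1}).\tag{9}$$
This value is attained at $K^z$ for some $z\in(0,z_*]$ with $\|K^z\|_2=\varepsilon$.

*Step 2: the tail.* Let $M=\binom Td$. On $\{|h|>b\}$, the largest $w_I$ is at least $|h|/M$. Therefore
$$|f|\le M\sum_Iw_I1\{w_I>b/M\},\qquad \nu_b:=\sum_I\big\|w_I1\{w_I>b/M\}\big\|_p\to0\quad(b\to\infty).\tag{10}$$

Take any $K\in\mathcal K(\varepsilon)$, and put $D=K-K^z$ and $s=\|D\|_2\le2\varepsilon$. Since $|D|\le(1+K)+(1+K^z)$, the integral of $|D|$ in either variable is at most $2$. Also $1+K_t\le1+1/T+|D_t|$. Expand the product of these bounds. Applying the Cauchy–Schwarz inequality to the terms with one factor $|D_t|$, and Lemma 3 to those with two or more, we get
$$\begin{aligned}E_K|f|&\le C\big(\|f\|_1+\|f\|_2\,s+\nu_bs^{2-2/p}\big)\\&\le\frac{s^2}{4z_*}+C\big(\|f\|_1+z_*\|f\|_2^2+\nu_b^pz_*^{p-1}\big).\end{aligned}$$
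The second line is Young's inequality. The final bracket does not depend on $K$. It is $o(\varepsilon^{p-1})$, because $\|f\|_1\le b^{1-p}\|f\|_p^p$ and $\|f\|_2^2\le b^{2-p}\|f\|_p^p$.

By (5), $E_Kg\le V^+(g;\eta)-s^2/(4z_*)$. Adding the two estimates gives
$$V^+(h;\eta)\le V^+(g;\eta)+o(\varepsilon^{p-1}).$$
Conversely, $V^+(h;\eta)\ge E_{K^z}h\ge V^+(g;\eta)-e\|f\|_1$. Since $|E_0h-E_0g|\le\|f\|_1=o(\varepsilon^{p-1})$, the theorem follows from (9). ∎

*Proof of Theorem 2.* (i) For $j\ge2\beta$, apply Markov's inequality and (A1) with $q=j/(2\beta)$. This gives
$$P_0(|h_T|>e^j)\le e^\beta e^{-j^2/(4\beta)},\tag{11}$$
which also holds trivially for $0\le j<2\beta$.

Let $A_T=\{|\Delta_T|>e^{-\kappa T/2}\}$, and let $A_{T,j}=\{|\Delta_T|>2e^j\}$ for integers $j\ge0$. By (A2), $P_0(A_T)\le C_0e^{-\kappa T/2}$. The geometric mean of the bounds from (A2) and (11) gives
$$P_0(A_{T,j})\le Ce^{-\kappa T/2-j^2/(8\beta)}.$$

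For $\varepsilon\le\kappa/16$, these events satisfy the premise of (8) with $c=\min(\kappa/4,1/(8\beta))$, and with $u=T$ and $u=T+j^2$ respectively. Take $M=4$ and note that $\sqrt{T+j^2}\ge(\sqrt T+j)/2$. For a sufficiently small $\eta_0\le1$ and all $K\in\mathcal K(\sqrt{\eta_0})$,
$$E_K|\Delta_T|\le e^{-\kappa T/2}+2P_K(A_T)+\sum_{j\ge0}2e^{j+1}P_K(A_{T,j})\le CTe^{-2\sqrt T}.$$
Summing over $T>N$ proves the stated bound.

Also $E_K|h_2|\le2\|h_2\|_2$. By stationarity, all $h_T$ are then $P_K$-integrable and $E_K\Delta_T=E_Kh_T-E_Kh_{T-1}$. So $E_Kh_T$ converges and is bounded uniformly in $T$ and $K$.

(ii) By the Cauchy–Schwarz inequality and the assumptions,
$$E_0|\Delta_T|^n\le(E_0|\Delta_T|)^{1/2}\big(E_0|\Delta_T|^{2n-1}\big)^{1/2}\le C_ne^{-\kappa T/2}.$$
Parts (ii) and (iii) of Lemma 1 now give
$$|a_n(h_T)-a_n(h_{T-1})|\le C_nT^{2n}e^{-\kappa T/(2n)},\qquad \|R(h_T)-R(h_{T-1})\|_2\le CTe^{-\kappa T/4}.$$
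This proves (ii), and shows that each $a_n(h_T)$ is bounded in $T$.

(iii) The values and the coefficients are uniformly bounded, so it suffices to treat small $\varepsilon$. Call a quantity *negligible* if, for each $k$, it is $O(\varepsilon^k)$ uniformly in $T\le\infty$ and $K\in\mathcal K(\varepsilon)$. Put
$$b=\varepsilon^{-1/6},\qquad N=\lceil b\rceil,\qquad T'=\min(T,N),\qquad g=h_{T'}1\{|h_{T'}|\le b\}.$$

By (i), $E_Kh_T-E_Kh_{T'}$ is negligible. Since $\varepsilon T'\le1$ for small $\varepsilon$, we may apply (8) to (11) with $u=j^2$ and any $M\ge2$. For all small enough $\varepsilon$, this gives
$$E_K|h_{T'}-g|\le C_MN\sum_{j\ge\lfloor\log b\rfloor}e^{j+1-Mj}\le C_MNb^{1-M}.$$
As $M$ is arbitrary, this is negligible. Hence so are $V^+(h_T;\eta)-V^+(g;\eta)$ and $E_0h_T-E_0g$.

For each fixed $n$, (A1) shows that $\|h_{T'}-g\|_n$ is negligible. Since $c_{T'}^{-n}\le C_nN^{2n}$, Lemma 1(ii) shows that $a_n(g)-a_n(h_{T'})$ is negligible. By (ii), so is $a_n(h_{T'})-a_n(h_T)$.

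We now apply Lemma 2 with $a_n=a_n(h_T)$. These vectors lie in a fixed compact set when $\sigma(h_T)\ge\sigma_*$. Moreover,
$$z_*\|g\|_\infty/c_{T'}\le C\varepsilon bN^2\le C\varepsilon^{1/2},$$
which is at most $1/2$ for small $\varepsilon$. The terms of $\theta$ fall into three groups:

- Those with $n\le m+1$ are negligible.
- Those with $m+2\le n<2m+4$ are $O(\varepsilon^{m+2})$, because each such $a_n(g)$ is bounded.
- By Lemma 1(ii), the rest sum to at most $\sum_{n\ge2m+4}(C\varepsilon^{1/2})^n=O(\varepsilon^{m+2})$.

Thus $\theta=O(\varepsilon^{m+2})$, and Lemma 2 gives an error $O(\varepsilon^{m+1})$, uniformly in $T$. ∎

## B Proofs of Technical Results

### B.1 Bounds on the Coefficients

*Proof of Lemma 1.* Unfolding the recursion writes $Q_j$ as a finite sum of expressions, each built from $j$ copies of $h$ by products and the maps $\Pi_t$. Replace these copies by $f_1,\dots,f_j$ in a fixed order. Let $1/r=\sum_i1/p_i\le1$. By induction, Hölder's inequality and $\|\Pi_t\|\le4$, the resulting multilinear map has $\mathcal L_r$-norm at most $q_j\prod_i\|f_i\|_{p_i}$, where
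$$q_{j+1}=4T\,[z^j]\Big(1+\sum_{1\le i\le j}q_iz^i\Big)^T,\qquad j\ge0.$$
The sums $s_k=\sum_{j\le k}q_jc_T^j$ satisfy $s_0=0$ and $s_{k+1}\le4Tc_T(1+s_k)^T$. Since $4eTc_T=1/T$, induction gives $s_k\le1/T$. This proves (i). It also gives $\sum_{i+j=n}q_iq_j\le c_T^{-n}$, and one more application of Hölder's inequality proves (ii).

For (iii), suppose first that $h$ is bounded and does not depend on $X_T$, and let $K\in\mathcal M$ be bounded. In $G_h(K)$, the term $t=T$ applies $\Pi$ to a function of one variable, so it vanishes. In every other term the factor $1+K_T$ integrates to one. Thus $G_h(K)$, and hence each $Q_j$, is unchanged. The case of $X_1$ is symmetric. Unbounded costs follow by truncation and (ii). ∎

### B.2 Proofs Related to Fixed Horizons

In the examples, $\mu$ is uniform on $[-1,1]$. By monotonicity of $V^+$ in $\eta$, we may assume $\varepsilon\le1$. For $0<\delta<1$, put $k_\delta(x)=1\{|x|\le\delta\}-\delta$. The kernel
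$$K(x,y)=\frac{\varepsilon\,k_\delta(x)k_\delta(y)}{\delta(1-\delta)}$$
belongs to $\mathcal K(\varepsilon)$, and $1+K\ge\varepsilon/\delta$ on $[-\delta,\delta]^2$. Therefore
$$P_K\Big(\max_{t\le n}|X_t|\le\delta\Big)\ge\delta\varepsilon^{n-1}.\tag{12}$$

*Proof of Proposition 2.* (a) Take $h=(\max_{t\le d}|X_t|)^{-a}$ with $1<a<d/p$. Then $h\in\mathcal L_p$. By (12), $V^+(h;\eta)\ge\delta^{1-a}\varepsilon^{d-1}$, which tends to infinity as $\delta\to0$. If $p\ge2$ and $\sigma(h)=0$, add $\operatorname{sgn}(X_1X_2)$ to $h$.

(b) Here $h\in\mathcal M$, so $E_0h=0$, $R=h$ and $\sigma^2=r/(r-2)$. Put $w(x)=|x|^{-1/r}$. For feasible $K$,
$$E_Kh=\langle w,k\rangle,\qquad\text{where }k(x)=\int\operatorname{sgn}(xy)(1+K(x,y))\,\mu(dy).$$
This function satisfies $|k|\le1$ and $\|k\|_2\le\varepsilon$.

For $\varepsilon<1$, choose $z\in(0,1)$ such that $k_*=\min(zw,1)$ has norm $\varepsilon$. This $k_*$ maximizes $wk-k^2/(2z)$ pointwise over $|k|\le1$, so it maximizes $\langle w,k\rangle$ under the two constraints. It is attained by the feasible kernel $\operatorname{sgn}(xy)k_*(x)$. Since $\mu(w>t)=t^{-r}$ for $t\ge1$, integration gives
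$$\varepsilon^2=\sigma^2z^2-\frac{2z^r}{r-2},\qquad V^+(h;\eta)=\sigma^2z-\frac{rz^{r-1}}{(r-1)(r-2)}.$$
The first identity gives $z\sim\varepsilon/\sigma$ and $\sigma\varepsilon=\sigma^2z-(1+o(1))z^{r-1}/(r-2)$. Subtracting this from the second proves (b). ∎

*Proof of (7) and its sharpness.* If $\sigma=0$, then $E_Kh-E_0h=\sum_{|S|\ge2}E_0[h\prod_{t\in S}K_t]$. Truncate $h$ at a fixed level $b$. By (2), (10) and Lemma 3 with $D=K$, the absolute value of the sum is at most $C(b\varepsilon^2+\nu_b\varepsilon^{2-2/p})$. Letting $\varepsilon\to0$ and then $b\to\infty$ proves (7).

For sharpness, let $r>p$ and $h=\operatorname{sgn}(X_1X_3)|X_2|^{-1/r}$. This cost is $(2,p)$-dominated, with $E_0h=0$ and $\sigma=0$. For $\eta\le1/2$, the kernel
$$K(x,y)=\tfrac12\big(\operatorname{sgn}(x)k_\eta(y)+k_\eta(x)\operatorname{sgn}(y)\big)$$
is feasible, and $E_Kh=\frac14\int|y|^{-1/r}k_\eta(y)^2\mu(dy)\ge\eta^{1-1/r}/16$. ∎

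### B.3 Proofs Related to General Horizons

*Proof of Proposition 3.* We use the first form of $\Delta_T$.

(a) Choose a nondecreasing sequence $b_n\ge1$ that tends to infinity so slowly that $b_{\lceil3q\rceil}\le\beta(q)/2$ for all large $q$. Put
$$\delta_n=e^{-nb_n},\qquad f_n=\delta_n^{-2}\,1\Big\{\max_{t\le n}|X_t|\le\delta_n\Big\},\qquad h_T=c\operatorname{sgn}(X_1X_2)+\sum_{n=2}^Tf_n.$$
Then $\|f_n\|_q=\exp\{b_nn(2-n/q)\}$. This is at most $e^{-n}$ when $n\ge3q$, and at most $\exp(qb_{\lceil3q\rceil})$ otherwise. Hence (A2) holds, and
$$\|h_T\|_q\le c+1+3q\exp(qb_{\lceil3q\rceil})\le Ce^{q\beta(q)}.$$
For large $c$, we have $\sigma(h_T)\ge c-\sum_nn\|f_n\|_2\ge1$. By (12), $V^+(h_T;\eta)\ge e^{Tb_T}\varepsilon^{T-1}-c$, which tends to infinity.

(b) The signs $Z_t=\operatorname{sgn}(X_{t-1}X_t)$ are i.i.d. and symmetric under $P_0$. Define $b_T>0$ by
$$(T-1)b_T^2/2=\max\{\kappa_TT,\ \kappa_{T+1}(T+1),\ \sqrt T\},$$
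so that $b_T\to0$. Let $h_T=Z_2+1\{Z_2+\dots+Z_T\ge(T-1)b_T\}$.

By Hoeffding's inequality, the event in the indicator has $P_0$-probability at most $e^{-(T-1)b_T^2/2}$. This gives the bound on $\Delta_T$. It also gives $E_0h_T\to0$ and $|\sigma(h_T)-1|\le Te^{-\sqrt T/2}$.

For $K(x,y)=\varepsilon\operatorname{sgn}(xy)$, the $Z_t$ are i.i.d. with mean $\varepsilon$ under $P_K$. The law of large numbers then gives $E_Kh_T\to\varepsilon+1$. ∎

### B.4 The $M/M/1$ Coefficient

*Proof of Corollary 3.* By Theorem 2 and Section 6.1, it suffices to compute $\lim_TR(h_T)$.

Given an interarrival time $x$, the number of customers found by successive arrivals moves from $n$ to $(n+1-\mathrm{Poisson}(x))^+$. Let $B_x$ be this transition matrix, and let $B=\int B_x\,\mu(dx)$. The stationary law of $B$ is $\pi(n)=(1-\rho)\rho^n$. An arrival finding $n$ customers has mean waiting time $\iota(n)=n$, so the benchmark steady-state mean is $\rho/(1-\rho)$.

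Starting from $\pi$ instead of an empty system changes $W_T$ by at most $(W_0+Y_1+\dots+Y_T)^+$. Since $W_0$ then has an exponential tail, this change is geometrically small in $\mathcal L_2$, and it does not affect $\lim_TR(h_T)$. With this start,
$$R(h_T)(x,y)=\sum_{k=0}^{T-2}\pi(B_x-B)(B_y-B)B^k\iota.$$

Let $e_n$ be the point mass at $n$. Direct calculation gives
$$\pi(B_x-B)=u(x)(\pi-e_0),\qquad e_0(B_y-B)=v(y)(e_1-e_0),$$
where $u(x)=\rho^{-1}e^{-(1-\rho)x}-1$ and $v(y)=e^{-y}-\rho/(1+\rho)$.

The function
$$g(n)=\frac{\rho n(n-1)/2+(1+\rho)n}{1-\rho}$$
solves $g-Bg=\iota-\rho/(1-\rho)$. This follows by induction from the recursion $(1+\rho)Bg(n)=\rho g(n+1)+Bg(n-1)$, where $Bg(-1):=g(0)=0$. The sum over $k$ therefore telescopes. Since the chain is ergodic and $g$ is $\pi$-integrable, $B^kg\to\pi g=\rho/(1-\rho)^3$ pointwise. We obtain
$$\lim_TR(h_T)(x,y)=u(x)\left[\frac{\rho}{(1-\rho)^3}u(y)-\frac{1+\rho}{1-\rho}v(y)\right].$$

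Under the exponential law with rate $\rho$,
$$\|u\|_2^2=\frac{(1-\rho)^2}{\rho(2-\rho)},\qquad\langle u,v\rangle=\frac{1-\rho}{2(1+\rho)},\qquad\|v\|_2^2=\frac\rho{(2+\rho)(1+\rho)^2}.$$
Substitution gives
$$\sigma(h_\infty)^2=\frac{\rho^2(5-2\rho)}{(1-\rho)^2(2-\rho)^2(2+\rho)}>0.$$
Theorem 2(iii) with $m=1$ and $T=\infty$ completes the proof. ∎
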